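# Fractional Spin Elimination for $k$-Local Ising Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliminating an Ising spin with $d$ neighbours creates interactions of order up to $d$, so a solver with a lower order limit normally keeps the spin. We show that it need not pay a whole spin for it. Many spins can be replaced exactly by a few shared spins that select among recovery rules. When each removed spin has couplings of equal magnitude, the worst-case cost at order $k<d$ is $\exp[-\Theta(k^2/d)]$ selectors per removed spin, up to constant factors. The lower bound allows arbitrary connectivity and precision. The order needed for elimination is therefore $\sqrt d$ rather than $d$, and this remains true up to logarithmic factors for arbitrary real couplings. Selectors also remove spins that no elimination sequence of moderate width can reach. On random regular graphs of large degree $\Delta$, such sequences remove at most a fraction $6/\sqrt\Delta$ of the spins. We compile Max-Cut on these graphs, in polynomial time and with every optimum preserved, from $N$ spins to about $0.80N$ at order $O(\sqrt\Delta)$, and to about $0.67N$ at order polynomial in $\Delta$.

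## 1 Introduction

A pairwise Ising problem asks for the minimum of

$$
H(\mathbf s)=\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j,\qquad \mathbf s\in\{-1,+1\}^N. \tag{1}
$$

A solver limits both the number of spins and the interaction order $k$, the largest number of spins in one term. Berloff's Walsh elimination [1] spends the second resource to save the first. The terms containing a spin $s_a$ have the form $s_aP_a$, where

$$
P_a=h_a+\sum_{j\in\mathcal N_a}J_{aj}s_j \tag{2}
$$

and $\mathcal N_a$ is the set of its neighbours. These terms are replaced by $-|P_a|$, and the rule $s_a=-\operatorname{sgn}P_a$ recovers the spin afterwards. A step that would exceed the solver's limits is rejected. For connected zero-field cubic models with more than four spins, Ref. [1] proves a reduction to at most $2N/3$ spins. In its experiments, the benefit ends at about degree seven or eight.

Two obstacles appear at higher degree. A single step can create a term on all $d$ neighbours. Repeated steps also enlarge the neighbourhoods, and on an expander they reach size proportional to $N$ after few spins have gone. Both obstacles assume that each spin is either kept or removed. We ask whether a spin that cannot be eliminated can be stored in a fraction of a spin.

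Exact elimination has a long history in pseudo-Boolean optimization, spin glasses and graphical models [2–4]. Other exact reductions fix or merge spins whose behaviour in ground states can be certified. A recent higher-order version reports savings that fall to zero as the degree grows [5]. Quadratization moves in the opposite direction. Its worst-case number of auxiliary spins is known through dimension counting [6], and logarithmic bounds are known for several structured functions [7]. Dimension counting gives no bound in our setting, because a dense pairwise model on the retained spins already has more parameters than a large sparse input.

Our tools come from complexity theory. Probabilistic polynomials of degree about $\sqrt d$ are due to Srinivasan [8] and, with optimal degree for symmetric functions, to Alman and Williams [9]. We turn their randomness into a short list by Newman's argument [10]. Our lower bound extends Smolensky's dimension argument [11] to many weighted thresholds at once. Encoding a solution by predicting variables from earlier ones goes back to Paturi, Pudlák and Zane [12]. The closest precedent for our Max-Cut reduction is that of Impagliazzo and Paturi [13]. They remove a fraction of order $1/k$ of the variables of a $k$-SAT formula by substituting for forced variables, and obtain a disjunction of $2^{\varepsilon N}$ wider formulas. We use spins that are merely biased, obtain one Hamiltonian, and save a fraction that does not vanish with the degree.

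There are three main results. Proposition 2.4 replaces any set of mutually uncoupled spins by an arbitrarily small fraction of that number, at order about $\sqrt d$. Proposition 2.5 and Corollary 2.6 show that this trade is optimal. Proposition 2.8 and Corollary 2.9 treat coupled spins and give a constant-factor capacity gain for Max-Cut at every large degree. The Results contain the constructions and their proofs. The Methods supply two supporting arguments and evaluate the constants.

## 2 Results

### 2.1 Selector spins

Logarithms are to base two unless written $\ln$, and $\operatorname{sgn}0=+1$. A function of spins is identified with its Walsh expansion, whose degree is its order. This expansion is also used when real numbers are substituted for spins.

*Exact representation with selectors.* Let $I$ be a set of $n$ mutually uncoupled spins, let $R$ be the remaining spins, and let $H_R$ collect the terms within $R$. Eliminating $I$ gives

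$$
H^{\setminus I}(\mathbf s_R)=H_R(\mathbf s_R)-\sum_{a\in I}|P_a|.
$$

A *representation with $m$ selectors* is a Hamiltonian $K$ such that

$$
\min_{\mathbf y\in\{-1,+1\}^m}K(\mathbf s_R,\mathbf y)=H^{\setminus I}(\mathbf s_R)
\quad\text{for every }\mathbf s_R. \tag{3}
$$

Selectors count towards the order of $K$. Keeping all spins gives $m=n$ at order two. If each spin of $I$ has at most $d\ge2$ neighbours, Walsh elimination gives $m=0$ at order $d$. In any representation, the usual recovery rule turns $(\mathbf s_R,\mathbf y)$ into an original configuration of energy at most $K(\mathbf s_R,\mathbf y)$.

*Example: three spins for the price of two.* Suppose $s_a$ has neighbours $s_1,\dots,s_6$, with arbitrary couplings and field, and the order limit is five. Let $c$ be the coefficient of $\chi=s_1\cdots s_6$ in $-|P_a|$. Add the nonnegative function

$$
(|c|-c\chi)(1+y_1s_1s_2s_3)(1+y_2s_1s_4). \tag{4}
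$$

It cancels $c\chi$, and all its other terms have order at most five. For fixed neighbours, it vanishes for at least three of the four values of $(y_1,y_2)$. Three removed spins can therefore share one pair of selectors, since some value makes all three added functions vanish. Applied to one sublattice of an even periodic simple cubic lattice, this leaves $5N/6+O(1)$ spins. The use of a missing pattern resembles Grolmusz's communication protocol [14].

*Substituting recovery rules.* The general construction replaces spins by polynomials. A polynomial may return the wrong sign, since that only produces a worse configuration. We need only penalize values that are not signs at all.

**Proposition 2.1 (Substitution).** *Let $p_1,\dots,p_N$ be real polynomials of order at most $r$ in spins $\mathbf z$, and put $\mathcal L(\mathbf z)_i=\operatorname{sgn}p_i(\mathbf z)$. For sufficiently large $M$, the Hamiltonian*

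$$
K(\mathbf z)=H\big(p_1(\mathbf z),\dots,p_N(\mathbf z)\big)+M\sum_i\big(1-p_i(\mathbf z)^2\big)^2 \tag{5}
$$

*has order at most $4r$ and satisfies $H(\mathcal L(\mathbf z))\le K(\mathbf z)$. Equality holds whenever all $p_i(\mathbf z)$ lie in $\{-1,+1\}$.*

*Proof.* The order bound and the equality are immediate. Let $B\ge1$ bound all $|p_i|$, and let $b>0$ bound the nonzero values of $(1-p_i^2)^2$ from below. Replacing every $p_i$ by its sign changes only terms containing an index with $p_i\ne\pm1$. Each such term changes by at most $2B^2$ times the magnitude of its coefficient. Hence $M=2B^2b^{-1}\max_i(|h_i|+\sum_j|J_{ij}|)$ suffices. ∎

The selectors will specify a position in a list of rules.

**Proposition 2.2 (Short lists).** *Let $\Omega$ be a finite set of cases. Suppose a random rule serves each case $\omega$ with probability at least $\pi(\omega)>0$. Then there is a list of rules in which each $\omega$ is served at a position that can be written with at most*

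$$
\log\frac1{\pi(\omega)}+\log\log(2|\Omega|)+2
$$

*binary digits.*

*Proof.* Draw the rules independently and number them from zero. The first $\lceil\ln(2|\Omega|)/\pi(\omega)\rceil$ all fail on $\omega$ with probability at most $1/(2|\Omega|)$. A union bound over $\Omega$ leaves a list with no such failure. ∎

**Proposition 2.3 (Random recovery polynomials).** *Let $d\ge2$ and $0<\eta\le1/2$. For each of the following functions of at most $d$ spins, there is a random real polynomial that equals the function at any given input with probability at least $1-\eta$:*

*(i) any two-valued function of the sum of the spins, with order $O(\sqrt{d\log(1/\eta)})$;*

*(ii) the sign of any real affine function, with order $O(\sqrt d\,\log^{5/2}(d/\eta))$.*

Part (i) is Theorem 1.2 of Alman and Williams [9]. Bounds of type (ii) are due to Srinivasan [8]. Section 4.1 derives the stated form from (i).

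### 2.2 Replacing many spins by few

Call a spin $s_a$ *uniform* if its nonzero couplings all have the same magnitude. The magnitude may depend on $a$, and the signs and field are arbitrary. Every spin of an unweighted Max-Cut or $\pm J$ model is uniform.

**Proposition 2.4 (Fractional elimination).** *Let $I$ consist of $n$ mutually uncoupled spins, each with at most $d\ge2$ neighbours, and let $0<\varepsilon\le1/2$. There is a representation with*

$$
m\le\varepsilon n+O(\log(d/\varepsilon))
$$

*selectors. Its order is $O(\sqrt{d\log(1/\varepsilon)})$ if the spins of $I$ are uniform, and $O(\sqrt d\,\log^{5/2}(d/\varepsilon))$ in general. The neighbourhoods may overlap.*

*Proof.* Put $g=\lceil C\varepsilon^{-1}\log(d/\varepsilon)\rceil$ for a large absolute constant $C$. Divide $I$ into $\lceil n/g\rceil$ groups of at most $g$ spins.

For one group, a case is an assignment to all its neighbours, so there are at most $2^{gd}$ cases. A rule gives one polynomial for each spin $a$ in the group. It serves a case if every polynomial returns $-\operatorname{sgn}P_a$. Draw the polynomials independently from Proposition 2.3 with $\eta=\varepsilon/4$. For uniform spins, part (i) applies after the coupling signs are absorbed into the inputs.

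Since $1-\eta\ge2^{-2\eta}$, each case is served with probability at least $2^{-\varepsilon g/2}$. Proposition 2.2 gives a list indexed by at most

$$
\varepsilon g/2+\log(gd+1)+2\le\varepsilon g
$$

selectors. Summing over groups gives $m\le\varepsilon n+\varepsilon g$, as required.

Let $p_{a,i}$ be the polynomial for $a$ in rule $i$, and let $\mathbf y$ denote the selectors of its group. Set

$$
p_a=\sum_i\mathbf 1[\mathbf y=i]\,p_{a,i}(\mathbf s_R),
$$

and set $p_j=s_j$ for $j\in R$. By Proposition 2.1, the resulting $K$ is always at least $H^{\setminus I}$. It equals $H^{\setminus I}$ when every group selects a rule that serves its case. This proves Eq. (3).

The indicators add $O(\log(d/\varepsilon))$ to the order. This is absorbed in the stated bounds, except possibly for uniform spins with $\log(1/\varepsilon)>d$. In that case take $K=H^{\setminus I}$, whose order is at most $d$. ∎

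For fixed $d$ and $\varepsilon$, each group requires a bounded computation and contributes a bounded number of terms. For example, every $\Delta$-regular bipartite $\pm J$ model fits into $(1/2+\varepsilon)N+O(\log(\Delta/\varepsilon))$ spins at order $O(\sqrt{\Delta\log(1/\varepsilon)})$. At the other extreme, $\varepsilon=1/n$ replaces $n\ge2$ uniform spins by $O(\log(nd))$ selectors at order $O(\sqrt{d\log n})$.

### 2.3 The square-root law

A better construction might share selectors across the whole system, use dense couplings, or exploit unlimited precision. The next bound allows all three.

**Proposition 2.5 (Lower bound on selectors).** *Fix a pairwise $H_R$ and nonconstant functions $P_1,\dots,P_n$ of the form (2) with disjoint neighbourhoods in $R$. Consider*

$$
H=H_R+\sum_{a=1}^n\gamma_as_aP_a.
$$

*For all $\boldsymbol\gamma\in(0,\infty)^n$ outside a finite union of hyperplanes, every representation of order at most $k$, where $k\ge2$, satisfies*

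$$
m\ge-\sum_{a=1}^n\log\Pr\Big[\sum_jJ_{aj}\xi_j\le|h_a|+2k\max_j|J_{aj}|\Big], \tag{6}
$$

*where the $\xi_j$ are independent unbiased signs. If each $P_a$ involves $d>k$ spins and $|P_a|$ has order $d$, then also $m\ge2^{-d}n$.*

*Proof.* Some selector value $\mathbf y_0$ attains the minimum in Eq. (3) on a set $Z$ of at least $2^{|R|-m}$ configurations. On $Z$,

$$
\sum_a\gamma_a|P_a|=H_R-K(\cdot,\mathbf y_0),
$$

and the right side has order at most $k$.

We first separate the summands. For fixed $Z$ and $k$, the vectors $\boldsymbol\gamma\in\mathbb R^n$ for which the left side agrees on $Z$ with a polynomial of order at most $k$ form a linear subspace. Only finitely many such subspaces occur. Exclude all the proper ones. For every remaining $\boldsymbol\gamma$, the subspace belonging to our set $Z$ is all of $\mathbb R^n$. Thus each $|P_a|$ separately agrees on $Z$ with a polynomial of order at most $k$. This polynomial may involve all of $R$.

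Next, reverse retained spins so that $J_{aj}>0$ for $j\in\mathcal N_a$. Put $J_a=\max_jJ_{aj}$. Give $j\in\mathcal N_a$ the weight $w_j=J_{aj}/J_a\le1$, and give all other retained spins weight one. The weight of a spin product is the sum of the weights of its factors. The weight of a polynomial is the largest weight of its products. Define

$$
\theta_a=\frac12\Big(\sum_{j\in\mathcal N_a}w_j+\frac{|h_a|}{J_a}\Big).
$$

Where $P_a\le0$, the positive spins in $\mathcal N_a$ have total weight at most $\theta_a$. Expand any function of these spins in the products $\prod_{j\in U}(1+s_j)/2$. Those with $U$ heavier than $\theta_a$ vanish on $\{P_a\le0\}$. The function therefore agrees there with a polynomial of weight at most $\theta_a$. Using negative spins gives the same conclusion on $\{P_a>0\}$.

Now let $f$ be any function of the spins in $\mathcal N_a$. Choose $f_0$ agreeing with $f$ on $\{P_a\le0\}$, and $f_1$ agreeing with $(f-f_0)/P_a$ on $\{P_a>0\}$, both of weight at most $\theta_a$. Then

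$$
f=f_0+\tfrac12\big(P_a+|P_a|\big)f_1.
$$

Consequently, $f$ agrees on $Z$ with a polynomial of weight at most $\theta_a+k$.

Suppose that the part of a spin product lying in some $\mathcal N_a$ is heavier than $\theta_a+k$. Replacing that part rewrites the product on $Z$ as a combination of strictly lighter products. The process terminates because there are finitely many weights. The functions on $Z$ are therefore spanned by the products whose part in every $\mathcal N_a$ has weight at most $\theta_a+k$. Since the neighbourhoods are disjoint, counting these products gives

$$
|Z|\le2^{|R|}\prod_a\Pr\Big[\sum_{j\in\mathcal N_a}w_j\frac{1+\xi_j}{2}\le\theta_a+k\Big].
$$

Together with $|Z|\ge2^{|R|-m}$, this is Eq. (6).

For the last assertion, give every spin weight one. The product of all $d$ spins in $\mathcal N_a$ occurs in $|P_a|$, so it agrees on $Z$ with a polynomial of order below $d$. The same rewriting gives $|Z|\le2^{|R|}(1-2^{-d})^n$. ∎

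Let $m(n,d,k)$ be the smallest number of selectors that suffices at order $k$ for every set of $n$ mutually uncoupled uniform spins with at most $d$ neighbours each. The worst-case cost of one spin is

$$
\varphi(d,k)=\limsup_{n\to\infty}\frac{m(n,d,k)}n.
$$

It is at most one, and it is zero for $k\ge d$.

**Corollary 2.6 (Square-root law).** *There are absolute constants $c,C>0$ such that, for all $2\le k<d$,*

$$
c\,e^{-Ck^2/d}\le\varphi(d,k)\le2e^{-ck^2/d},
\qquad
\varphi(d,k)\ge1-\frac{Ck}{\sqrt d}. \tag{7}
$$

*Proof.* Put $\varepsilon=e^{-ck^2/d}$ with $c$ small. If $\varepsilon\le1/2$, Proposition 2.4 gives $\varphi\le\varepsilon$. Otherwise $\varphi\le1<2\varepsilon$.

For the lower bounds, take disjoint copies of $P=\tfrac12+s_1+\dots+s_d$. Equation (6) gives $\varphi\ge-\log(1-q)$, where $q=\Pr[\xi_1+\dots+\xi_d\ge2k+1]$. Each value of this sum has probability $O(d^{-1/2})$. Hence $q\ge\tfrac12-O(k/\sqrt d)$, which proves the last inequality. For $k\le d/4$, the standard binomial tail estimate gives $\varphi\ge q\ge ce^{-Ck^2/d}$.

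For $k>d/4$, we check that $|P|$ has order $d$. Its top Walsh coefficient is a nonzero multiple of the $d$th difference of $j\mapsto|2j-d+\tfrac12|$ on $0,\dots,d$. The centred second difference equals $3$ at $j=\lfloor d/2\rfloor$, equals $1$ at one adjacent integer, and vanishes elsewhere. The $d$th difference weights these values by $\pm\binom{d-2}{j-1}$. The value $3$ receives a largest binomial coefficient, so the sum is nonzero. Proposition 2.5 now gives $\varphi\ge2^{-d}\ge e^{-16k^2/d}$. ∎

Thus a spin costs almost one selector when $k\ll\sqrt d$, and almost none when $k\gg\sqrt d$. The worst-case cost is exactly zero only when the order limit already permits Walsh elimination.

*Gaussian couplings.* Take disjoint neighbourhoods of size $d$, independent standard Gaussian couplings and no fields. The lengths of the coupling vectors have a joint density and are independent of their directions, so Eq. (6) holds almost surely. By the Berry–Esseen theorem, spin $a$ contributes at least

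$$
1-O\Big(k\max_j|J_{aj}|\Big/\big(\textstyle\sum_jJ_{aj}^2\big)^{1/2}\Big).
$$

The mean of this bound is $1-O(k\sqrt{(\log d)/d})$. With Proposition 2.4, this places the threshold at $\sqrt d$ up to logarithmic factors.

### 2.4 Max-Cut: larger problems at every large degree

So far, the removed spins have been mutually uncoupled. On an expander of large degree, such a set is small. Removing coupled spins one at a time helps little.

Call a simple $\Delta$-regular graph a *$\lambda$-expander* if its adjacency matrix $A$ has norm at most $\lambda$ on the vectors orthogonal to the constant vector. As in Ref. [1], neighbourhoods during elimination are measured in the fill graph, where removing a spin joins all its current neighbours.

**Proposition 2.7 (Limit of one-spin elimination).** *On a $\lambda$-expander with $\alpha=\lambda/\Delta<1/8$, an elimination sequence in which every removed spin has at most $N/2-1$ neighbours removes at most $3\alpha N$ spins.*

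*Proof.* By the expander mixing lemma [15], any two disjoint sets of more than $\alpha N$ vertices are joined by an edge. We show inductively that the removed set has at most $3\alpha N$ vertices and that its components in the original graph have at most $\alpha N$ vertices.

Remove one more vertex, and let $U$ be its component in the enlarged set. Its fill neighbours are exactly the outside neighbours of $U$. At least $N-(3\alpha N+1)-(N/2-1)>\alpha N$ vertices are neither in $U$ nor adjacent to it. Hence $|U|\le\alpha N$.

If the enlarged set had more than $3\alpha N$ vertices, we could collect components of total size in $(\alpha N,2\alpha N]$. The other components would contain more than $\alpha N$ vertices, with no edge between the two collections. This is impossible. ∎

Selectors can use weaker information than elimination does. In a low-energy configuration, part of a spin's neighbourhood already predicts its sign better than chance. Let $\mathcal S(\rho)$ be the entropy in bits of a sign with mean $\rho$. The Max-Cut Hamiltonian is $H(\mathbf s)=\tfrac12\mathbf s^{\mathsf T}A\mathbf s$.

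**Proposition 2.8 (Capacity on expanders).** *Fix $\Delta\ge3$, $0<\mu\le\lambda$, $\delta>0$, and $0=t_1<\dots<t_L<t_{L+1}=1$ with $L\ge2$. Define*

$$
\rho(t)=\mu\sqrt{\frac{t}{(\lambda^2+1)t+\Delta(1-t)}},
\qquad
\kappa=\sum_{j=1}^L(t_{j+1}-t_j)\,\mathcal S(\rho(t_j)). \tag{8}
$$

*A deterministic compiler, running in time polynomial in $N$, maps every $\Delta$-regular $\lambda$-expander to a Hamiltonian $K$ and a recovery map $\mathcal L$ with the following properties:*

*(i) $K$ has at most $(\kappa+\delta)N+O(\log\Delta)$ spins in total and has order $O(\Delta^{(L-1)/2})$;*

*(ii) $H(\mathcal L(\mathbf z))\le K(\mathbf z)$ for every $\mathbf z$;*

*(iii) every $\mathbf s$ with $H(\mathbf s)\le-\mu N/2$ equals $\mathcal L(\mathbf z)$ for some $\mathbf z$ with $K(\mathbf z)=H(\mathbf s)$.*

*The constants in (i) depend only on $\delta$ and the $t_j$. For fixed parameters, the number of terms is linear in $N$.*

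*Proof.* Choose an integer $T\ge\max(2,12/\delta)$ and put $\eta=1/T$. We divide the spins into layers and predict each layer from the earlier ones. Well-predicted spins occur early in a list of rules and need few selectors. We then arrange for the groups to share these selectors.

*Step 1: a small family of layouts.* Greedily colour the vertices with $\Delta^2+1$ colours so that vertices within distance two have different colours. Choose a prime $q=O(\Delta^2)$ with $q\ge\max(\Delta^2+1,L/\eta)$ and with $1/q$ below every gap $t_{j+1}-t_j$. Round each $t_j$ up to a multiple of $1/q$. Since $\rho$ is increasing, this raises $\kappa$ by at most $L/q\le\eta$. We use the rounded values from now on.

Identify the colours with distinct elements of $\mathbb F_q=\{0,\dots,q-1\}$. A polynomial $\psi$ of degree at most two over $\mathbb F_q$ places $v$ in layer $j$ if $\psi(\mathrm{colour}(v))/q\in[t_j,t_{j+1})$. For uniform $\psi$, the layers of a vertex and any two of its neighbours are independent.

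A *layout* is a pair $(\psi,b)$ with $b$ an integer in $[-\Delta,\Delta]$. There are $O(\Delta^7)$ layouts. The integer $b$ corrects for the mean magnetization.

*Step 2: prediction cost.* For $j\ge2$, put

$$
\sigma_j^2=(\lambda^2+1)t_j^2+\Delta t_j(1-t_j),\qquad
\rho_j=\rho(t_j)=\frac{\mu t_j}{\sigma_j}<1,\qquad
\beta_j=\frac{\operatorname{artanh}\rho_j}{\sigma_j}.
$$

For $v$ in layer $j$, let $x_v$ be the sum of its neighbours' spins in earlier layers, minus $t_jb$. Predict the sign $\tau$ with probability

$$
\nu_v(\tau)=\frac{e^{-\beta_j\tau x_v}}{2\cosh(\beta_jx_v)},
$$

and define the cost $\ell_v=-\log\nu_v(s_v)$. In the first layer, set $\ell_v=1$. We claim that every $\mathbf s$ with $H(\mathbf s)\le-\mu N/2$ has a layout with

$$
\sum_v\ell_v\le\kappa N. \tag{9}
$$

Let $\bar s$ be the mean spin. Obtain $b$ by rounding $\Delta\bar s$ towards zero, and put $\mathbf f=A\mathbf s-b\mathbf 1$. Decomposing $\mathbf s$ along $\mathbf 1$ and its orthogonal complement gives

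$$
\|\mathbf f\|^2\le(\lambda^2+1)N,
\qquad
\mathbf s\cdot\mathbf f=2H(\mathbf s)-b\bar sN\le-\mu N.
$$

Choose $\psi$ uniformly. Conditional on a given $v$ lying in layer $j$, the variable $x_v$ has mean $t_jf_v$ and variance $\Delta t_j(1-t_j)$. Choose $v$ uniformly as well. All vertices have the same layer probabilities, so

$$
\mathbb E[s_vx_v\mid j]\le-\mu t_j,\qquad \mathbb E[x_v^2\mid j]\le\sigma_j^2.
$$

The function $u\mapsto\ln\cosh(\beta_j\sqrt u)$ is increasing and concave. Jensen's inequality gives

$$
\mathbb E[\ell_v\mid j]\le\frac{-\beta_j\mu t_j+\ln\big(2\cosh(\beta_j\sigma_j)\big)}{\ln2}=\mathcal S(\rho_j).
$$

The first layer has cost $1=\mathcal S(0)$. The expected total cost is therefore at most $\kappa N$, and some $\psi$ satisfies Eq. (9).

*Step 3: lists of rules.* Fix a layout. Put $w=\lceil C\log\Delta\rceil$ and $g=Tw$, with $C$ sufficiently large in terms of $T$. We may assume $N\ge Lg$, since otherwise the original Hamiltonian already satisfies the proposition. Divide each layer after the first into groups of $g$ spins and at most one smaller group. There are at most $2N/g$ groups.

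A case for a group $\Gamma$ assigns values to $\Gamma$ and its neighbours in earlier layers. There are at most $2^{g(\Delta+1)}$ cases, and each determines $\ell(\Gamma)=\sum_{v\in\Gamma}\ell_v$. A rule gives each $v\in\Gamma$ a polynomial of order $O(\sqrt\Delta)$ in its earlier neighbours. It serves a case if every polynomial returns the assigned value of its spin.

Draw a rule as follows. With probability $1/2$, use independent random constant signs. Otherwise, independently for each $v$, draw a sign-valued function of $x_v$ whose value at each argument has the law $\nu_v$. Replace this function by a polynomial from Proposition 2.3(i) with error $\eta$. A case is then served with probability at least

$$
\tfrac12\max\big\{2^{-g},\,2^{-2w-\ell(\Gamma)}\big\}.
$$

For large $C$, Proposition 2.2 gives a list in which each case is served at a position with at most $\min\{g,\ell(\Gamma)\}+3w$ binary digits. Call a block of $w$ selectors a *page*. The position fits into at most $\ell(\Gamma)/w+4$ pages, and never needs more than $T+3$.

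*Step 4: sharing pages.* Equation (9) bounds the total cost, but the expensive groups vary with $\mathbf s$. The groups must therefore draw on a common pool, while each reads only a bounded part of it.

Let $n_1$ be the size of the first layer, and discard layouts with $n_1>\kappa N$. Some layouts remain, since the mean of $n_1$ is $t_2N\le\kappa N$. Under Eq. (9), the groups together need at most

$$
X=\big\lfloor(\kappa N-n_1)/w+8N/g\big\rfloor
$$

pages. Provide $Y=X+\lceil N/g\rceil$ pages, and give each group $T+3$ *slots*. Both $X$ and the number of slots are at most $(2T+8)(Y-X)$. By Section 4.2, each slot can be given at most $D$ permitted pages so that any $X$ or fewer slots can be assigned distinct permitted pages. Here $D$ depends only on $T$.

Each slot receives $\lceil\log(D+1)\rceil$ pointer spins. They either name a permitted page or make the slot read as $w$ zeros. The slots of a group, read together as a binary number, give a position in its list. Extend the list arbitrarily to cover all such numbers. Under Eq. (9), all groups can hold their required positions at once.

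For large $C$, the pointers use at most $\eta N$ spins. Store the first layer directly. The total number of spins is then at most

$$
n_1+wY+\eta N\le(\kappa+11\eta)N.
$$

*Step 5: the Hamiltonian.* In the first layer, let $p_v$ be the stored spin. For $v$ in a later group $\Gamma$, define

$$
p_v=\sum_i\mathbf 1[\text{the slots of }\Gamma\text{ read }i]\;p_{v,i}\big((p_u)_u\big),
$$

where $p_{v,i}$ comes from rule $i$ and $u$ ranges over the earlier neighbours of $v$. Each indicator depends on $O(\log\Delta)$ spins. The largest order $r_j$ in the first $j$ layers thus satisfies

$$
r_1=1,\qquad r_j\le O(\sqrt\Delta)\,r_{j-1}+O(\log\Delta).
$$

Hence $r_L=O(\Delta^{(L-1)/2})$.

All layouts use the same register of spins. Add $O(\log\Delta)$ spins that name the layout, and sum each $p_v$ over layouts with the corresponding indicators. This adds $O(\log\Delta)$ to its order.

Apply Proposition 2.1. The counts above, with the rounding loss $\eta$, prove (i), and (ii) is automatic. For (iii), choose a layout satisfying Eq. (9), store the first layer of $\mathbf s$, and select a serving rule for every group. Induction over the layers gives $p_v=s_v$ for all $v$.

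For fixed parameters, the lists come from finitely many local types of group, and each $p_v$ depends on a bounded number of spins. This gives the claims about running time and term count. ∎

*Random regular graphs.* We use two results for a uniformly random $\Delta$-regular graph. Both hold with probability tending to one as $N\to\infty$. By Friedman's theorem [16], the graph is a $(2\sqrt{\Delta-1}+\varepsilon)$-expander for every fixed $\varepsilon>0$. By Dembo, Montanari and Sen [17, Theorem 1.6], its maximum cut is

$$
N\Big(\Delta/4+P_*\sqrt{\Delta/4}+o_\Delta(\sqrt\Delta)\Big).
$$

Here $P_*$ is the Parisi constant, with $0<P_*<1$ and numerical value about $0.7632$. Equivalently, $\min H=-(P_*+o_\Delta(1))\sqrt\Delta\,N$.

**Corollary 2.9 (A capacity gain independent of degree).** *Put*

$$
\kappa_2=\frac13+\frac23\,\mathcal S\Big(\frac{2P_*}{\sqrt6}\Big)\approx0.799,
\qquad
\kappa_\infty=\int_0^1\mathcal S\Big(2P_*\sqrt{\frac t{1+3t}}\Big)\,dt\approx0.668.
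$$

*For every $\delta>0$ and every sufficiently large fixed $\Delta$, with probability tending to one, Max-Cut on a random $\Delta$-regular graph can be compiled in polynomial time to*

*(i) at most $(\kappa_2+\delta)N$ spins at order $O_\delta(\sqrt\Delta)$;*

*(ii) at most $(\kappa_\infty+\delta)N$ spins at order $\Delta^{O_\delta(1)}$.*

*In both cases the minimum energy is unchanged, and recovery maps the ground states of the compiled model onto the set of all maximum cuts.*

*Proof.* Take $\lambda=2\sqrt\Delta$ and $\mu=2(P_*-\varepsilon)\sqrt\Delta$ with $\varepsilon$ small. For large $\Delta$, the two cited results show that Proposition 2.8 applies and that $\min H\le-\mu N/2$. Its parts (ii) and (iii) give the last assertion.

As $\Delta\to\infty$ and $\varepsilon\to0$, the function $\rho(t)$ tends to $2P_*\sqrt{t/(1+3t)}$. For (i), take $L=2$ and $t_2=1/3$. For (ii), take equally spaced $t_j$ with $L$ large enough for the Riemann sum in Eq. (8) to approximate the integral. Choose each error to be a small fraction of $\delta$. ∎

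A fixed spin budget thus holds inputs about $25\%$ larger in case (i) and about $49\%$ larger in case (ii). On the same graphs, Proposition 2.7 limits one-spin elimination to $6N/\sqrt\Delta$ removals, even if it may tabulate functions of nearly $N/2$ spins.

## 3 Discussion

The choice between keeping a spin and eliminating it gives only the two ends of a trade. Between them, the cost of a spin falls from nearly one to nearly zero as the order passes $\sqrt d$. Minimization is what makes this possible. A recovery polynomial may fail on some inputs, provided that the selectors can choose another and that a failure never lowers the energy.

The same mechanism separates spin capacity from elimination width. Elimination removes a spin when the retained spins determine it. Selectors need only a bias, and low energy supplies a constant bias on good expanders of any large degree. Every spin is still recovered from a number of solver spins that is independent of $N$.

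These results concern spin count and order. The constants are large, the number of terms per spin can grow exponentially in a power of the degree, and the penalties widen the coefficient range. The few spins that choose a layout occur in linearly many terms. We make no claim about search time. Recovery never increases the energy, but unlike Walsh recovery it can decrease it for a nonoptimal configuration.

Three gaps remain. The lower bound concerns the pointwise identity (3) and excludes a null set of strengths, which may contain the case where all strengths are equal. For arbitrary real couplings, the thresholds agree only up to logarithmic factors. Finally, $\kappa_2$ and $\kappa_\infty$ are upper bounds obtained from two moments of the local field, and better predictors may lower them.

## 4 Methods

### 4.1 Recovery polynomials for arbitrary couplings

We prove Proposition 2.3(ii) using Nisan's search for the significant digits of a threshold function [18].

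Write the inputs as bits $x_1,\dots,x_d$ and put $x_0=1$. Every threshold function is the sign of a nowhere-zero form $Q=\sum_{j=0}^dw_jx_j$ with integer coefficients $|w_j|<2^B$, where $B=O(d\log d)$ [19]. Obtain $Q_b$ by rounding each $w_j/2^b$ towards zero. With $D=d+1$,

$$
Q_0=Q,\qquad Q_B=0,\qquad |Q_b-2^{-b}Q|\le D,\qquad |Q_b-2Q_{b+1}|\le D.
$$

Consider a test that returns $Q_b$ if $|Q_b|\le3D$ and otherwise reports that it is large. If $|Q_0|\le D$, one test gives the sign. Otherwise, binary search finds $b$ with $|Q_{b+1}|\le D<|Q_b|$. Then $|Q_b|\le3D$, and $Q_b$ has the sign of $Q$. Thus $O(\log d)$ tests suffice.

Perform the tests modulo a random prime. A test can fail only if the prime divides a nonzero integer $Q_b-u$ with $|u|\le3D$. Each such integer has $O(d\log d)$ prime factors. Choosing among the first $(d/\eta)^{O(1)}$ primes makes all the tests correct with probability at least $1-\eta/2$.

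Reduce the coefficients of $Q_b$ modulo the prime and write them in binary. The residue of $Q_b$ is determined by $O(\log(d/\eta))$ counts of ones in subsets of the inputs, one for each digit. For each prime, we therefore have a decision tree of depth $r=O(\log^2(d/\eta))$ whose queries are subset counts.

Write its output as a sum over leaves, each weighted by the product of the indicators of the answers on its path. Replace each indicator by a polynomial from Proposition 2.3(i) with error $\eta/(2r(d+1))$. With probability at least $1-\eta/2$, all indicators at nodes on the path taken by the input are correct. Every other leaf then has a zero factor, so the sum is correct. Its order is $O(r\sqrt{d\log(d/\eta)})$, as claimed. ∎

### 4.2 Sharing pages

Step 4 uses a bounded-degree concentrator in the sense of Pinsker [20]. We include the standard construction from an expander.

Let $C\ge1$ be an integer and $0\le X<Y$. Suppose that $X$ and the number of slots are both at most $C(Y-X)$. We must give each slot at most $D(C)$ of the $Y$ pages so that any $X$ or fewer slots can be matched to distinct pages.

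Put $\alpha^2=1/(C(C+1))$. For a sufficiently large even constant $D_0$ and every sufficiently large $Y$, a $D_0$-regular $\alpha D_0$-expander on $Y$ vertices can be built deterministically in polynomial time [21]. For the finitely many smaller values of $Y$, permit every page.

Identify the pages with the vertices, and attach at most $C$ slots to each vertex. A slot may use the neighbours of its vertex. Applying the Cauchy–Schwarz inequality to the adjacency matrix times $\mathbf 1_U$ shows that a vertex set $U$ has at least $|U|/(\alpha^2+|U|/Y)$ neighbours.

Any $x\le X$ slots are attached to at least $x/C$ vertices. Since $X/Y\le C/(C+1)$, the number of pages permitted to them is at least

$$
\frac{x}{C\alpha^2+x/Y}\ge x.
$$

Hall's theorem gives the matching. ∎

### 4.3 Evaluation of the constants

The decimal values in Corollary 2.9 use the numerical value of $P_*$ quoted in Ref. [17]. The exact formulas, and the fact that both constants are below one, do not depend on that value. We use

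$$
\mathcal S(\rho)=1-\frac1{\ln2}\sum_{i\ge1}\frac{\rho^{2i}}{2i(2i-1)},
$$

for which every truncation is an upper bound. For $i=1,\dots,4$, the integrals $\int_0^1[3t/(1+3t)]^i\,dt$ are approximately $0.53790$, $0.32580$, $0.20746$ and $0.13598$. Four terms show that $P_*\ge0.763$ implies $\kappa_2<0.80$ and $\kappa_\infty<0.67$.
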